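\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ch}{ch}
\begin{document}

\title{Identifiability of Gaussian Models with Correlated Latent Factors under Graphical Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian model with $k$ latent factors has covariance $\Sigma_x=A\Phi A'+D$, where $A$ holds the loadings, $\Phi$ is the factor covariance and $D$ is diagonal. It is identified if $\Sigma_x$ has no other decomposition into a nonnegative diagonal matrix and a Gramian matrix of rank at most $k$. For every loading matrix of rank $k$, we give a necessary and sufficient condition for identification at almost every $\Phi$. The condition is a Ledermann bound on every subset of the observables, with a single exception that involves six observables on a conic. Suppose now that a graph prescribes the zeros of $A$ and that $\Phi$ is unrestricted. Then almost every model is identified if and only if any $1,2,3,4,5,6,\dots$ factors have together at least $3,5,7,8,9,11,\dots$ children, again with one explicit exception. Testing this condition is coNP-complete. We also show that the sufficient condition of Anderson and Rubin is exactly the condition for identification at every $\Phi$.
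\end{abstract}

\section{INTRODUCTION}
Factor Analysis explains the correlations of $n$ observables by $k$ latent variables, splitting the covariance matrix into a low rank Gramian part and a diagonal part. The latent structure can be recovered only if this splitting is unique. Anderson and Rubin \cite{AR} settled the question of uniqueness for one and two factors in 1956, and left the general case open.

The later work falls into three groups. The first builds on the row deletion condition of \cite{AR}, which is sufficient for uniqueness and requires $n\geq 2k+1$. For generic loadings on a given graph, it says that any $q$ factors have at least $2q+1$ children \cite{HF}.

The second group treats unconstrained generic loadings, for which the threshold is the Ledermann bound $n=\binom{n-k+1}{2}$ \cite{Led}. Shapiro \cite{Sh82,Sh85} used Sard's theorem to obtain generic rank bounds and local uniqueness. Bekker and ten Berge \cite{BtB} proved generic global uniqueness when $k$ is below the bound. At the bound, Wilson and Worcester \cite{WW} had found two solutions with $n=6$ and $k=3$. These results do not apply under graphical constraints, which in general confine the model to a null set.

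The third group studies sparse models with uncorrelated factors, giving dimension bounds \cite{DGPS} and sufficient conditions for identification \cite{SKPD}. We know of no earlier necessary and sufficient condition that covers arbitrary loadings, or arbitrary graphs, for general $k$.

Our starting point is the work of Hasan, Wei and Moharrer \cite{HWM} on Constrained Minimum Determinant Factor Analysis (CMDFA), the decomposition associated with Wyner's common information. They showed that for a latent star the CMDFA solution is either the star itself or has rank $n-1$, and they located the second solution through one scalar equation. For $k$ factors we replace that equation by a rank condition in which the inverse factor covariance appears as an additive term. This allows us to fix the loadings, however special they are, and to vary only the factor covariance $\Phi$. The results are as follows.
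\begin{itemize}
\item For every loading matrix of rank $k$, we determine the supports and ranks of the competing solutions that occur for a set of $\Phi$ of positive measure (Theorem~\ref{space}).
\item For every such loading matrix, we characterize identification at every $\Phi$ (Theorem~\ref{every}) and at almost every $\Phi$ (Theorem~\ref{main}, the main result).
\item For every bipartite graph, with $\Phi$ unrestricted, generic identification is equivalent to a counting rule (Theorem~\ref{graph}). It asks for about $q+\sqrt{2q}$ children per $q$ factors, in place of $2q+1$. Testing it is coNP-complete (Theorem~\ref{hard}).
\item The rank dichotomy of \cite{HWM} extends to $k$ factors with loadings in general position (Corollary~\ref{cmdfa}).
\end{itemize}

The scope has two limits. First, a statement about almost every $\Phi$ does not decide a prescribed value such as $\Phi=I$, which can be exceptional (Section~\ref{num}). Second, as in \cite{AR}, a competing solution need not respect the graph. If it is required to, our counting rule remains sufficient but need not be necessary.

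\section{Definitions and Notations}
We write $M'$ for the transpose of $M$, and $n_-(M)$ for the number of negative eigenvalues of a symmetric $M$. The Hadamard product of two vectors is $u\circ v$. Vectors supported in $S\subseteq[n]=\{1,\dots,n\}$ are identified with elements of $\R^S$. ``Almost every'' refers to Lebesgue measure.

For a subspace $E$ of dimension $t$, let $E\circ E$ be the span of all $u\circ v$ with $u,v\in E$. The squares of a basis in reduced echelon form are independent, so $t\leq\dim E\circ E\leq\binom{t+1}{2}$. We call $E$ \textit{free} if the upper bound is attained, that is, if the products $u_a\circ u_b$, $a\leq b$, of a basis are independent. Subspaces of a free space are free.

A plane that is not free has a basis with disjoint supports. Indeed, the coordinate pairs of any basis span $\R^2$ and annihilate a nonzero binary quadratic form. That form is therefore a product of two independent real linear forms, which give the new basis.

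Let $A$ be an $n\times k$ matrix of rank $k$, with column space $U$. For $S\subseteq[n]$ define
\begin{equation}
U_S=U\cap\R^S,\quad q(S)=\dim U_S,\quad r(S)=|S|-q(S).
\end{equation}
Thus $q(S)$ is the rank that $A$ loses when the rows in $S$ are deleted. It counts the factors that, after a change of basis, load on $S$ only. Let $t(S)$ be the largest dimension of a free subspace of $U_S$. Then
\begin{equation}\label{tbound}
t(S)\leq q(S),\qquad \binom{t(S)+1}{2}\leq|S|.
\end{equation}

Two terms will be used throughout. A nonempty set $S$ is \textit{crowded} if
\begin{equation}\label{crowded}
q(S)\geq\max\left\{r(S),\binom{r(S)}{2}\right\},
\end{equation}
or equivalently $|S|\geq\max\{2r(S),\binom{r(S)+1}{2}\}$. It is \textit{conic} if $|S|=6$, $q(S)=3$ and $U_S$ is not free. The last condition says that the six rows of a basis matrix of $U_S$ lie on a conic, possibly a degenerate one.

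\section{Formulation of the Problem}
Let $X=AY+Z$, where $Y\sim\mathcal N(0,\Phi)$ and $Z\sim\mathcal N(0,D)$ are independent, $\Phi\succ0$, and $D\succ0$ is diagonal. The observables are conditionally independent given $Y$, and
\begin{equation}
\Sigma_x=A\Phi A'+D.
\end{equation}
A \textit{solution} is a diagonal matrix $\widetilde D\succeq0$ with $\Sigma_x-\widetilde D\succeq0$. Its \textit{rank} is the rank of $\Sigma_x-\widetilde D$, and its \textit{support} is the set of $i$ with $\widetilde D_{ii}\neq D_{ii}$. The model is \textit{identified} if $D$ is the only solution of rank at most $k$. The CMDFA solution is the one that maximizes $\det\widetilde D$, and so minimizes the mutual information between the observables and the latent variables.

A graphical constraint is a bipartite graph between factors and observables, with $A_{ih}=0$ unless observable $i$ is a child of factor $h$. We write $\ch(H)$ for the set of all children of a set $H$ of factors. The star of \cite{HWM} is the case $k=1$. We ask for which loading matrices, and for which graphs, the model is identified.

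\section{Solutions to the Identification Problem}
Except in Section~\ref{secgraph}, we fix $A$ of rank $k$ and $D\succ0$, and vary $\Phi$. For each nonempty $S$, fix a $k\times q(S)$ matrix $P$ such that the columns of $AP$ are a basis of $U_S$. Let $B$ consist of the rows of $AP$ in $S$, and put $\Psi_S=P'\Phi^{-1}P$. The map $\Phi\mapsto\Psi_S$ is a submersion onto the positive definite matrices of size $q(S)$.

\begin{lem}\label{secular}
Let $\Delta$ be diagonal, with $\Delta_{ii}=1/x_i\neq0$ for $i\in S$ and $\Delta_{ii}=0$ elsewhere. Put
\begin{equation}\label{N}
N=\Psi_S+B'\diag(x)B,\qquad \nu=\dim\ker N.
\end{equation}
Then
\begin{align}
\rk(A\Phi A'+\Delta)&=k+r(S)-\nu,\label{rank}\\
n_-(A\Phi A'+\Delta)&=n_-(\Delta)-n_-(N)-\nu.\label{neg}
\end{align}
\end{lem}

For a star with loadings $\alpha_i$, $\Phi=1$ and $S=[n]$, the condition $\nu=1$ reads $1+\sum_i\alpha_i^2/\Delta_{ii}=0$. This is the equation of the dominant case in \cite{HWM}.

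\begin{proof}[\textbf{Proof of Lemma \ref{secular}}]
Complete $P$ to an invertible matrix $[P\ Q]$ with $P'\Phi^{-1}Q=0$, and let $\Gamma=Q'\Phi^{-1}Q\succ0$. Then $\Phi=P\Psi_S^{-1}P'+Q\Gamma^{-1}Q'$. Let $\Delta_S$ be the $S\times S$ block of $\Delta$, let $M=\Delta_S+B\Psi_S^{-1}B'$, and let $I_S$ consist of the columns of the identity indexed by $S$. We have
\[
A\Phi A'+\Delta=[I_S\ \ AQ]\begin{bmatrix}M&0\\0&\Gamma^{-1}\end{bmatrix}[I_S\ \ AQ]'.
\]
The outer factor has full column rank, because the column space of $AQ$ meets $\R^S$ only in zero. So the left side has rank $k-q(S)+\rk M$ and has $n_-(M)$ negative eigenvalues.

The two Schur complements of
$\left[\begin{smallmatrix}\Delta_S&B\\B'&-\Psi_S\end{smallmatrix}\right]$
are $M$ and $-N$. Hence $M\oplus(-\Psi_S)$ and $\Delta_S\oplus(-N)$ are congruent. Comparing nullities gives \eqref{rank}, and comparing negative eigenvalues gives \eqref{neg}.
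\end{proof}

\begin{thm}\label{space}
Let $S\subseteq[n]$ be nonempty.
\begin{enumerate}
\item[(a)] Every solution with support $S$ has rank at least $k+r(S)-q(S)$. For each $0\leq t\leq q(S)$, some $\Phi$ admits a solution with support $S$ and rank $k+r(S)-t$.
\item[(b)] For almost every $\Phi$, every solution with support $S$ has rank at least $k+r(S)-t(S)$. For each $0\leq t\leq t(S)$, all $\Phi$ in a nonempty open set admit a solution with support $S$ and rank $k+r(S)-t$.
\end{enumerate}
\end{thm}

\begin{proof}[\textbf{Proof of Theorem \ref{space}}]
Write $q=q(S)$, and let $\mathcal M_t$ be the manifold of symmetric $q\times q$ matrices of nullity $t$. Its tangent space at $N$ consists of the symmetric forms whose restriction to $\ker N$ is zero. On $\mathcal M_t\times\R^S$ define
\[
F_t(N,x)=N-B'\diag(x)B.
\]
This map is a submersion at $(N,x)$ if and only if the forms $B'\diag(y)B$, $y\in\R^S$, restrict to all symmetric forms on $\ker N$. That holds exactly when $B\ker N$ is free.

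\textit{Lower bounds.} Apply Lemma~\ref{secular} with $\Delta=D-\widetilde D$. Since $\nu\leq q$, we get the bound in (a). For (b) we use Sard's theorem, as in \cite{Sh82}. For almost every $\Phi$, the matrix $\Psi_S$ is a regular value of $F_0,\dots,F_q$. By \eqref{N}, $\Psi_S=F_\nu(N,x)$. So $B\ker N$ is a free subspace of $U_S$, and $\nu\leq t(S)$.

\textit{Constructions.} Let $K\subseteq\R^q$ be a subspace of dimension $t$, chosen in case (b) so that $BK$ is free. Pick $t$ coordinates on which $BK$ projects injectively. Set $x_i=-1$ on these coordinates and $x_i=\epsilon>0$ on the rest of $S$. For small $\epsilon$, the form $-B'\diag(x)B$ is positive definite on $K$. If $N$ is a large multiple of the orthogonal projector onto $K^\perp$, then $F_t(N,x)\succ0$. After multiplying $(N,x)$ by a large constant, we also have $1/x_i<D_{ii}$ on $S$.

Take any $\Phi$ with $\Psi_S=F_t(N,x)$. By Lemma~\ref{secular}, $A\Phi A'+\Delta$ is positive semidefinite of rank $k+r(S)-t$. So $D-\Delta\succ0$ is the required solution. The signs of $x$, the condition $N\succeq0$ and the strict inequalities all persist near $(N,x)$ in $\mathcal M_t\times\R^S$. In case (b), $F_t$ is a submersion at $(N,x)$, so we obtain a nonempty open set of $\Psi_S$, and hence of $\Phi$.
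\end{proof}

The first two subsections below turn Theorem~\ref{space} into conditions on $A$. The third treats graphs, and the fourth returns to CMDFA.

\subsection{Identification at Every Factor Covariance}
\begin{thm}\label{every}
The model is identified for every $\Phi$ if and only if, after the deletion of any row, $A$ contains two disjoint sets of $k$ independent rows.
\end{thm}

Sufficiency is due to Anderson and Rubin \cite{AR}. The theorem adds that no weaker condition on $A$ can serve for all $\Phi$.

\begin{proof}[\textbf{Proof of Theorem \ref{every}}]
By Theorem~\ref{space}(a), identification holds for every $\Phi$ exactly when $q(S)<r(S)$, that is, $|S|-1\geq2q(S)$, for all nonempty $S$. Edmonds' theorem \cite{Edm} states that a finite family in $\R^k$ contains two disjoint bases if and only if every subfamily $T$ satisfies $|T|\geq2(k-\rho_T)$, where $\rho_T$ is the rank of the complement of $T$. Apply it to the rows other than $i$, with $T=S\setminus\{i\}$ and $i\in S$.
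\end{proof}

\subsection{Identification at Almost Every Factor Covariance}
By \eqref{tbound}, a nonempty set with $t(S)\geq r(S)$ is crowded, and it is not conic. The next Lemma is a converse for minimal sets. It makes no genericity assumption on $A$.

\begin{lem}\label{key}
If $S$ is minimal under inclusion among the crowded sets that are not conic, then $t(S)\geq r(S)$.
\end{lem}

\begin{proof}[\textbf{Proof of Lemma \ref{key}}]
We work in $\R^S$ and write $U=U_S$, $m=|S|$, $q=q(S)$, $r=r(S)$. Let $V=U^\perp$, and let $w_i\in\R^r$, $i\in S$, be the rows of a basis matrix of $V$. The vectors of $U$ are the linear relations among the $w_i$. So for $W\subseteq S$, the number $r(W)$ is the rank of $\{w_i:i\in W\}$.

\textit{Step 1: Possible sizes.} By minimality, every proper subset $W$ of $S$ satisfies
\begin{equation}\label{f}
|W|\leq f(r(W)),
\end{equation}
where $f(0)=0$, $f(1)=1$, $f(2)=3$, $f(3)=6$, and $f(i)=\binom{i+1}{2}-1$ for $i\geq4$. Since $f$ increases, $m\leq f(r)+1$. As $S$ is crowded, either $r\geq4$ and $m=\binom{r+1}{2}$, or $(m,r)$ is one of
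\[
(1,0),\quad(2,1),\quad(4,2),\quad(6,3),\quad(7,3).
\]
The first two cases hold because spaces of dimension $0$ or $1$ are free. In case $(4,2)$, any two $w_i$ are independent, so every nonzero vector of the plane $U$ has at least three nonzero entries. Two such vectors cannot have disjoint supports, so $U$ is free. In case $(6,3)$, $U$ is free because $S$ is not conic.

In the remaining cases, put $e=m-\binom{r+1}{2}$. Thus $e=1$ if $r=3$, and $e=0$ if $r\geq4$.

\textit{Step 2: A dimension count.} For $\delta\in\R^S$, consider the form $\beta_\delta(u,v)=\sum_i\delta_iu_iv_i$ on $U$. Let $\mathcal G$ be the Grassmannian of $r$-dimensional subspaces of $U$, and let
\[
\mathcal I=\{(E,\delta):E\in\mathcal G,\ \delta\neq0,\ \beta_\delta|_E=0\}.
\]
Dimensions below are those of semialgebraic sets. The condition $\beta_\delta|_E=0$ means $\delta\perp E\circ E$. If no $E\in\mathcal G$ were free, we would therefore have $\dim\mathcal I\geq\dim\mathcal G+e+1$.

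Partition the nonzero $\delta$ into finitely many classes according to their support $T$ and the rank $s$ of $\beta_\delta$. For a class that occurs in $\mathcal I$, let $d$ be its dimension. Let $\kappa$ be a lower bound, valid for all its members, on the codimension of $\{E:\beta_\delta|_E=0\}$ in $\mathcal G$. It suffices to prove
\begin{equation}\label{goal}
d\leq\kappa+e
\end{equation}
for each such class, since then $\dim\mathcal I\leq\dim\mathcal G+e$.

\textit{Step 3: The codimension.} The quotient of $U$ by the radical of $\beta_\delta$ is nondegenerate of dimension $s$. If $\beta_\delta|_E=0$, the image of $E$ in it is totally isotropic, of some dimension $i\leq\min\{r,\lfloor s/2\rfloor\}$. Having an image of dimension $i$ is a condition of codimension $(r-i)(s-i)$, and isotropy adds $\binom{i+1}{2}$. When $i$ increases by one, the sum changes by $3i+2-r-s$, which is negative within the allowed range. Evaluating at the largest $i$, we may take
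\begin{equation}\label{kappa}
\kappa=jr-\binom j2,\qquad j=\min\{r,\lceil s/2\rceil\}.
\end{equation}
Also, the matrix of $\beta_\delta$ has an $r\times r$ zero block in a suitable basis, so
\begin{equation}\label{sup}
s\leq2(q-r).
\end{equation}

\textit{Step 4: The dimension of a class.} Put
\[
c=\dim(V\cap\R^T)=r-r(S\setminus T).
\]
The projection of $U$ to $\R^T$ has dimension $|T|-c$, and $\beta_\delta$ is a form of rank $s$ on this projection. Let $R$ be its radical there, so that $\dim R=|T|-c-s$. The map $u\mapsto\delta\circ u$ embeds $R$ in $V\cap\R^T$. Together with \eqref{f}, this gives
\begin{equation}\label{slow}
s\geq|T|-2c,\qquad |T|\geq m-f(r-c).
\end{equation}
The second inequality holds for any nonempty $T\subseteq S$.

Along a smooth curve of forms of constant rank, the derivative restricts to zero on the radical. So every tangent vector to the class at $\delta$ is orthogonal to $R\circ R$. At a smooth point of top dimension we obtain
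\begin{equation}\label{dim}
d\leq|T|-\dim R\circ R\leq c+s.
\end{equation}
The same argument applies to any semialgebraic subset of a class.

\textit{Step 5: Comparison.} If $j=r$, then $\kappa+e=m\geq d$. So assume $j<r$, which gives $s\leq2j$. If $c=0$, then $d\leq2j\leq\kappa$, because $r\geq3$. Let $c\geq1$ from now on.

\textit{Case $r\geq5$.} The sequence $f(i)-2i$ begins $0,-1,-1,0,1$ and then increases. On $0\leq i\leq r-1$ it is largest at $i=r-1$. Hence \eqref{slow} gives $s\geq m-f(r-1)-2=r-1$, so $j\geq2$. By \eqref{dim}, $d\leq r+2j$. The function $jr-\binom j2-r-2j$ is concave in $j$. It equals $r-5$ at $j=2$ and $r(r-5)/2$ at $j=r$. This proves \eqref{goal}.

\textit{Case $(m,r)=(10,4)$.} Here $s\leq4$ by \eqref{sup}. For $c=1,2,3,4$, the bounds \eqref{slow} read $|T|\geq4,7,9,10$ and $s\geq2,3,3,2$. We need $d\leq4$ when $s=2$, and $d\leq7$ when $s=3,4$. The bound $d\leq c+s$ gives this unless $(c,s)$ is $(4,2)$ or $(4,4)$. In both of these, $T=S$.

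If $(c,s)=(4,2)$, then $\delta\circ R=V$. So $R\circ R$ has the same dimension as $V\circ V$, which is that of the span of the matrices $w_iw_i'$. By \eqref{dim}, it suffices to show that this is at least $6$. Choose coordinates in which four of the $w_i$ are the standard basis. These give all diagonal matrices. No two $w_i$ are dependent, by \eqref{f}, so the other six matrices have nonzero off-diagonal parts. If these parts were all proportional, the six vectors would have the same support. A support of size two contradicts $f(2)=3$. A larger support makes the vectors proportional, contradicting $f(1)=1$. So the span has dimension at least $6$.

If $(c,s)=(4,4)$, then $R$ is a plane. The members of the class with $R$ free form a set of dimension at most $7$, by \eqref{dim}. For any other member, $R$ has a basis $u,\tilde u$ with disjoint supports. Since $\delta\circ u$ and $\delta\circ\tilde u$ lie in $V$, both supports have size at least $4$, by \eqref{slow}. So the support $W$ of $u$ has $4\leq|W|\leq6$. By \eqref{slow} again, $V\cap\R^W$ is a line, spanned by a fixed vector $v$. After rescaling $u$, we have $\delta_i=v_i/u_i$ on $W$, with $u\in U_W$. Moreover $\dim U_W\leq|W|-3$, since $r(W)\geq3$ by \eqref{f}. For each of the finitely many $W$, these members therefore also form a set of dimension at most $7$.

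\textit{Case $(m,r)=(7,3)$.} Here $s\leq2$. For $c=1,2,3$, we have $|T|\geq4,6,7$ and $s\geq2,2,1$. We need $d\leq\kappa+1=4$. The bound $d\leq c+s$ gives this unless $(c,s)=(3,2)$. Then $R$ is a plane, and its nonzero vectors have at least four nonzero entries out of seven, by \eqref{slow}. So $R$ is free, and \eqref{dim} gives $d\leq4$.
\end{proof}

\begin{thm}\label{main}
Let $A$ be any real $n\times k$ matrix of rank $k$, and let $D\succ0$ be diagonal. The model is identified for almost every $\Phi$ if and only if every crowded set is conic. Otherwise it fails to be identified for all $\Phi$ in a nonempty open set.
\end{thm}

Apart from conic sets, the answer thus depends only on which sets of rows of $A$ are independent. Suppose that every $k$ rows are independent and $n<\binom{n-k+1}{2}$. Then $q(S)\geq1$ forces $r(S)=n-k$, so no set is crowded. This recovers the theorem of Bekker and ten Berge \cite{BtB}.

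\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
If every crowded set is conic, then $t(S)<r(S)$ for every nonempty $S$. By Theorem~\ref{space}(b), for almost every $\Phi$ all solutions other than $D$ have rank greater than $k$. Otherwise Lemma~\ref{key} gives a nonempty $S$ with $t(S)\geq r(S)$. Theorem~\ref{space}(b) with $t=r(S)$ then gives a second solution of rank $k$ on a nonempty open set of $\Phi$.
\end{proof}

\subsection{Graphical Constraints}\label{secgraph}
The parameters are now the loadings on the edges of a bipartite graph, together with $\Phi\succ0$ and $D\succ0$. Define $\ell(1)=3$ and
\begin{equation}
\ell(q)=q+\left\lfloor\frac{3+\sqrt{8q+1}}{2}\right\rfloor,\qquad q\geq2.
\end{equation}
A nonempty set $H$ of factors is \textit{short} if $|\ch(H)|<\ell(|H|)$. When $r_H=|\ch(H)|-|H|$ is nonnegative, this is equivalent to
\begin{equation}\label{short}
|H|\geq\max\left\{r_H,\binom{r_H}{2}\right\}.
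\end{equation}
We call $H$ a \textit{split triple} if $|H|=3$, $|\ch(H)|=6$, and two of its factors have no common child.

\begin{thm}\label{graph}
For any bipartite graph, with $\Phi$ unrestricted, the model is identified for almost every parameter if and only if every short set of factors is a split triple.
\end{thm}

\begin{proof}[\textbf{Proof of Theorem \ref{graph}}]
If some $r_H$ is negative, then $H$ is short and is not a split triple. Also $\rk A<k$, so slightly decreasing one entry of $D$ gives another solution of rank at most $k$. We may therefore assume that all $r_H\geq0$.

For almost every $A$, the rank of each submatrix is the size of a maximum matching in the corresponding subgraph. By K\H{o}nig's theorem, $\rk A=k$ and
\begin{equation}\label{konig}
q(S)=\max_H\big(|H|-|\ch(H)\setminus S|\big),
\end{equation}
where $H$ may be empty. By Theorem~\ref{main} and Fubini's theorem, it suffices to show that, for almost every $A$, the stated condition holds exactly when every crowded set is conic.

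Suppose the condition holds. Let $S$ be crowded, and let $H$ attain \eqref{konig}. Then $|H|\geq q(S)\geq1$ and
\[
r(S)=|S\cup\ch(H)|-|H|\geq r_H.
\]
By \eqref{crowded} and \eqref{short}, $H$ is short, so it is a split triple. Hence $3=|H|\geq q(S)\geq r(S)\geq r_H=3$. Equality forces $q(S)=3$ and $S=\ch(H)$. Two columns of $A$ in $U_S$ have zero Hadamard product, so $S$ is conic.

Conversely, let $H$ be minimal among the short sets that are not split triples, and let $S=\ch(H)$. Then $q(S)\geq|H|$ and $r(S)\leq r_H$, so $S$ is crowded. It can be conic only if $|S|=6$ and $|H|=q(S)=3$. In that case let $C_1,C_2,C_3$ be the three sets of children. They intersect pairwise. By minimality, each has at least three elements and any two cover at least five. In particular, each has at most one \textit{private} element, meaning one outside the other two.

We check Hall's condition for the six sets $C_{ab}=C_a\cap C_b$, $a\leq b$.
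\begin{itemize}
\item A subfamily containing all three $C_{aa}$ covers six elements. One containing exactly two has at most five members and covers at least five elements.
\item Suppose it contains exactly one, say $C_{11}$. Without $C_{23}$, it has at most three members and covers $C_1$. With $C_{23}$, it has at most four members and misses at most the two private elements of $C_2$ and $C_3$.
\item Suppose it contains none. A single member is nonempty. Two members cover the non-private elements of some $C_a$, of which there are at least two. Three members cover all non-private elements, of which there are at least three.
\end{itemize}
So there are distinct $i_{ab}\in C_{ab}$. Give observable $i_{ab}$ loading $1$ on factors $a$ and $b$, and loading $0$ on the rest of $H$. The six Hadamard products of the three columns are then independent. Their determinant is thus a nonzero polynomial in the loadings, and $S$ is not conic for almost every $A$.
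\end{proof}

\subsubsection{Complexity of the Rule}
The rule $|\ch(H)|\geq2|H|+1$ can be tested in polynomial time \cite{HF}. The exact rule is harder to test.

\begin{thm}\label{hard}
It is coNP-complete to decide whether a bipartite graph satisfies the condition of Theorem~\ref{graph}.
\end{thm}

\begin{proof}[\textbf{Proof of Theorem \ref{hard}}]
A short set that is not a split triple certifies failure. For hardness, take a simple graph $G$ and an integer $b\geq2$. Deciding whether $G$ has a clique of size $b+1$ is NP-complete. Create $b$ observables for each vertex and $p=b^2+b-1$ factors for each edge. The children of such a factor are the $2b$ observables of its endpoints and one new observable of its own.

A nonempty set $H$ whose edges touch $j$ vertices has $r_H=jb\geq4$, so it is not a split triple. By \eqref{short}, the condition fails exactly when some $j\geq2$ vertices span $g$ edges with
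\begin{equation}\label{dense}
pg\geq\binom{jb}{2}.
\end{equation}
A clique of size $b+1$ gives equality in \eqref{dense}. Conversely, \eqref{dense} and $g\leq\binom j2$ imply $j\geq b+1$. Then $j(2b-1)>b^2$, which is equivalent to the second inequality in
\[
g\geq\frac{jb(jb-1)}{2p}>\Big(1-\frac1b\Big)\frac{j^2}{2}.
\]
By Tur\'an's theorem, these $j$ vertices contain a clique of size $b+1$.
\end{proof}

\subsection{Rank of the CMDFA Solution}
\begin{cor}\label{cmdfa}
Suppose that every $k$ rows of $A$ are independent. Then the CMDFA solution either equals $D$ or has rank $n-\nu$ with $1\leq\nu\leq k$. For almost every $\Phi$, the second case also has $\binom{\nu+1}{2}\leq n$.
\end{cor}

For $k=1$, this is the alternative between rank $1$ and rank $n-1$ found in \cite{HWM}. For general $k$ and almost every $\Phi$, CMDFA either recovers the model or uses more than $n-\sqrt{2n}$ factors.

\begin{proof}[\textbf{Proof of Corollary \ref{cmdfa}}]
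Suppose the optimum $\widetilde D$ has nonempty support $S$. Since $\det\widetilde D\geq\det D$, the matrix $\Delta=D-\widetilde D$ has a negative entry. By \eqref{neg}, $q(S)\geq1$. So fewer than $k$ rows lie outside $S$, and $r(S)=n-k$. By \eqref{rank}, the rank is $n-\nu$ with $\nu\leq k$. We have $\nu\geq1$, since otherwise $\widetilde D$ could be increased. The last claim follows from Theorem~\ref{space}(b) and \eqref{tbound}.
\end{proof}

\section{Numerical Data}\label{num}
The table compares the number of children that $q$ factors need under the row deletion condition and under Theorem~\ref{graph}, leaving split triples aside.
\begin{center}
\begin{tabular}{c|cccccccc}
$q$&1&2&3&4&5&6&10&100\\\hline
$2q+1$&3&5&7&9&11&13&21&201\\
$\ell(q)$&3&5&7&8&9&11&16&115
\end{tabular}
\end{center}

\textit{Three children per factor.} Take a simple graph $G$ whose vertices are observables. For each edge, introduce a factor whose children are its two endpoints and one new observable. By \eqref{short}, the short sets are the edge sets of complete subgraphs on three or more vertices, and none is a split triple. So almost every model is identified exactly when $G$ has no triangle. For $G=K_{10,10}$, a model with $100$ factors is identified from $120$ observables.

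\textit{A triangle.} Let $J$ be the $3\times3$ matrix of ones, and take
\[
A=\begin{bmatrix}I\\J-I\end{bmatrix},\quad \Phi=5(I+J),\quad D=\diag(I,21I).
\]
Then $\widetilde D=\diag(5I,I)$ is a second solution of rank $3$, because
\[
\Sigma_x-\widetilde D=\begin{bmatrix}16&40\\40&100\end{bmatrix}\otimes\frac J3+\begin{bmatrix}1&-5\\-5&25\end{bmatrix}\otimes\Big(I-\frac J3\Big).
\]

\textit{A split triple.} Let three factors have children $\{1,2,3\}$, $\{4,5,6\}$ and $\{1,\dots,6\}$. By Theorem~\ref{graph}, almost every model on this graph is identified. Yet for $\Phi=I$ and generic loadings it is not. To see this, multiply the loadings of the third factor by $\tau$ on the first triple and by $1/\tau$ on the second. The covariances between the triples do not change. For $\tau$ near $1$, the three covariances inside each triple can be restored by adjusting the loadings of its own factor.

On the first triple, let $u$ and $v$ be the original loadings of the first and third factors. For $\tau\neq1$ near $1$, the matrix $uu'+(1-\tau^2)vv'$ has rank two, so one factor cannot also restore the diagonal. Hence the new solution differs from $D$. The assumption in Theorem~\ref{graph} that $\Phi$ is unrestricted therefore cannot be dropped.

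\end{document}
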